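# Sharp conditioning of Free Knot Splines and shallow ReLU Neural Networks with trained knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ fixed uniform knots, univariate least squares approximation has a bounded condition number in the linear spline basis, and one of order $N^4$ in the ReLU basis. We determine the conditioning when the knots are trained too. Our targets satisfy $u''=x^{\gamma_0}(1-x)^{\gamma_1}G$, where $\gamma_0,\gamma_1>-2$ and $G\in C^2[0,1]$ has only simple, interior zeros. For large $N$ we prove that the Hessian of the $L_2$ loss is positive definite at every best approximation, and we find the exact order of its condition number in both representations. If $u''$ is $C^2$ and nowhere zero on $[0,1]$, the orders are $N^4$ for the spline and $N^6$ for the network. Explicit exponents cover inflection points and endpoint singularities. No diagonal scaling brings either order below $N^4$. The best preconditioner with $s$ nonzero entries per row, $10\le s\le N$, gives order $(N/s)^2$, while an explicit preconditioner based on one tridiagonal solve gives order $1$. For $\mathrm{ReLU}^p$ activations and smooth targets with nowhere vanishing $u^{(p+1)}$, we prove the lower bounds $N^{2p+2}$ and $N^{2p+4}$ at critical points with distinct active knots and error of optimal order.

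## 1 Introduction

### 1.1 Overview

A continuous piecewise linear function on $[0,1]$ can be stored as a free knot spline (FKS), through its nodal values and knots. It can also be stored as a shallow ReLU neural network (NN), through its changes of slope and breakpoints. Appella, Arridge, Budd, Deveney and Kreusser [1] use conditioning to explain why the two train differently. Their Lemma 6.1 states that, for $N$ *fixed* knots, the normal equations have condition number $\mathcal O(1)$ for the FKS and $\mathcal O(N^4)$ for the NN. They prove this for uniform knots. They then propose to place the knots by equidistribution and to finish the training in spline coordinates.

If the knots may move in this second stage, the relevant matrix is the Hessian with respect to all the parameters. We find the order of its condition number, on the graded meshes that optimal approximation produces.

#### 1.1.1 Fixed knots

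The order $N^4$ on uniform grids is due to Hong, Siegel, Tan and Xu [10]. Perturbed and random knots are studied in [17], and the bound $\mathcal O(Nh_{\min}^{-3})$ for general knots is given in [5]. Sharp spectra for quasi-uniform $\mathrm{ReLU}^p$ neurons are known on spheres [13] and, after localisation, on bounded domains [14]. These estimates all concern the linear parameters.

#### 1.1.2 Free knots

Barrow, Chui, Smith and Ward [2] proved that the best linear FKS is unique for smooth targets with $u''>0$ and large $N$. The knot equations of Section 3.1 are classical and underlie that work. The asymptotic error was found in [3]. Jupp [12] described the degeneracy caused by coalescing knots, and Sahs et al. [15] studied the network Hessian in spline terms.

The closest quantitative result that we know is due to Huang, Pang, Wang and Lin [11]. They construct a polynomial target in three variables and a family of local minima with $k$ moving break planes. For this family, the best condition number on the positive Hessian spectrum, over rescalings of the neurons, has order $k^4$. The near cancellation of the two terms of the Hessian, which drives our results, also appears in their analysis.

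### 1.2 Contributions

We remove the hypothesis of fixed knots from [1, Lemma 6.1] and obtain matching upper and lower bounds. They hold for large $N$ and for the targets described in the abstract, which include all five test functions of [1]. They apply at every best approximation, and more generally at every critical point with distinct active knots and squared error $\mathcal O(N^{-4})$. When $u''\in C^2[0,1]$ has no zeros, the orders are as follows.

| | FKS | ReLU NN |
|---|---|---|
| fixed knots, as in [1] | $1$ | $N^4$ |
| free knots | $N^4$ | $N^6$ |
| free knots, best diagonal scaling | $N^4$ | $N^4$ |
| free knots, best preconditioner with $s$ entries per row, $10\le s\le N$ | $(N/s)^2$ | $(N/s)^2$ |
| free knots, preconditioner of Section 5.2 | $1$ | $1$ |

Thus the FKS loses its good conditioning once the knots are released, even when they are well separated. Theorem 4.1 gives the exponents for general targets in our class. For $u=x^{2/3}$, for example, the second row becomes $N^{30/7}$ and $N^{55/7}$.

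### 1.3 Outline

Section 2 defines the representations and targets. Section 3 shows that the knots are equidistributed up to constants. Section 4 contains the main theorem, and Section 5 treats preconditioning. Section 6 gives examples, Section 7 considers powers of the ReLU, and Section 8 concludes.

## 2 ReLU NN and FKS as nonlinear approximators

### 2.1 The two representations

Let $0=k_0<\dots<k_N=1$. The *cells* $[k_i,k_{i+1}]$ have lengths $h_i$, and we put $h_N=h_{N-1}$. With hat functions $\phi_i$, write
$$y(x)=\sum_{i=0}^N w_i\phi_i(x)=c_{-1}+\sum_{i=0}^{N-1}c_i(x-k_i)_+ .$$
The FKS parameters are $(\mathbf w,k_1,\dots,k_{N-1})$. The NN parameters are $(\mathbf c,k_1,\dots,k_{N-1})$, so the inner weights are normalised to one. The loss is $L=\frac12\|y-u\|^2$, with the norm of $L_2(0,1)$.

We denote the two Hessians by $H_{\rm FKS}$ and $H_{\rm NN}$. At a critical point they represent the same quadratic form $H$. We put $\kappa=\lambda_{\max}/\lambda_{\min}$, with $\kappa=\infty$ if $\lambda_{\min}\le0$.

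### 2.2 Targets and critical points

**Definition 1 (Admissible target).** A function $u\in C[0,1]$ is *admissible* if, on $(0,1)$,
$$g:=u''=x^{\gamma_0}(1-x)^{\gamma_1}G(x),\qquad \gamma_0,\gamma_1>-2,$$
where $G\in C^2[0,1]$, $G(0)G(1)\neq0$, and all zeros of $G$ are simple.

Let $Z$ consist of $0$, $1$ and the zeros of $G$, and set $\gamma_\zeta=1$ at these zeros. Define
$$\mu_\zeta=\frac5{5+2\gamma_\zeta}\in(0,5),\qquad \mu^-=\min\{1,\min_Z\mu_\zeta\},\qquad \mu^+=\max\{1,\max_Z\mu_\zeta\}.$$

**Definition 2 (Accurate critical point).** Fix $K>0$. A critical point of $L$ is *accurate* if its knots are distinct, $c_1,\dots,c_{N-1}\ne0$, and $\|y-u\|^2\le KN^{-4}$.

In Sections 3–5 the target is admissible, unless stated otherwise. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $u$ and $K$, and $N\ge N_0(u,K)$.

Put $d(x)=\operatorname{dist}(x,Z)$ and $d_i=d(k_i)$. If $\gamma$ is the exponent of a point of $Z$ nearest to $x$, then
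$$|g|\asymp d^{\gamma},\qquad |g'|\lesssim |g|/d,\qquad |g''|\lesssim|g|/d^2. \tag{2.1}$$
Also, $d\,|u'|$ is bounded and tends to zero at $Z$.

## 3 Equidistribution of the trained knots

### 3.1 The knot equations

Put $e=u-y$ and $r_i=e(k_i)$. We have
$$\partial_{c_{-1}}L=-\int_0^1e,\qquad \partial_{c_i}L=-\int_0^1 e\,(x-k_i)_+,\qquad \partial_{k_i}L=c_i\int_{k_i}^1e. \tag{3.1}$$
At an accurate critical point, $e$ is therefore orthogonal to the affine functions on each cell.

Parametrise a cell $[a,b]$ by $x=a+ht$. Integrals in $t$ run over $[0,1]$. For a cubic $q$, two integrations by parts give
$$h^2\int q(t)g\,dt=\big[h\,q(t)e'(x)-q'(t)e(x)\big]_{t=0}^{t=1}. \tag{3.2}$$
At $x=0$ or $x=1$ we only use cubics that vanish there, so that $qe'\to0$. In particular,
$$e(a)=h^2\!\int t(1-t)^2g\,dt,\qquad e(b)=h^2\!\int t^2(1-t)g\,dt, \tag{3.3}$$
and hence
$$e(b)-e(a)=\tfrac12h^3\!\int t^2(1-t)^2g'\,dt. \tag{3.4}$$

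Since $u$ is affine on no interval and $\|e\|\to0$, we have $\max h_i\to0$, uniformly over accurate critical points. For a cell, let $\zeta$ be a nearest point of $Z$, and put
$$\gamma=\gamma_\zeta,\qquad D=\max_{[a,b]}|x-\zeta|\ge h/2,\qquad \ell=hD^{2\gamma/5}\asymp\int_a^b|g|^{2/5}.$$

Call the cell *plain* if its interior misses $Z$. On a plain cell, $t(1-t)D\le|x-\zeta|\le D$. As $\gamma>-2$, this gives $\int t(1-t)|g|\,dt\lesssim D^\gamma$. Moreover $g$ has one sign, and $|g|\asymp D^\gamma$ on the middle half. Hence $e(a)$ and $e(b)$ have the sign of $g$, and
$$|e(a)|\asymp|e(b)|\asymp h^2D^\gamma,\qquad \int_a^be^2\gtrsim\ell^5. \tag{3.5}$$
The last bound follows by testing $e''=g$ against a bump on the middle half.

**Lemma 3.1.** *Global minimisers of $L$ exist. For a suitable $K=K(u)$ and large $N$, they are all accurate critical points.*

*Proof.* A best approximation exists when multiple knots are allowed. By [6], every such best approximation to a continuous function is continuous. If it had fewer than $N-1$ changes of slope, then $e$ would be orthogonal to every $(x-t)_+$, so $e=0$. This is impossible.

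To bound the error, divide each component of $[0,1]\setminus Z$ into $\lfloor N/(|Z|-1)\rfloor$ cells with equal $\int|g|^{2/5}$, and interpolate $u$. The error on a cell is at most $h^2\int t(1-t)|g|\,dt\lesssim h^2D^\gamma$. The squared $L_2$ error is therefore $\lesssim\sum\ell^5\lesssim N^{-4}$. ∎

### 3.2 The knot spacing

**Lemma 3.2 [Equidistribution].** *At an accurate critical point, for $1\le i\le N-1$,*
$$h_{i-1}\asymp h_i\asymp N^{-1}|g(k_i)|^{-2/5}\lesssim d_i,\qquad r_i/g(k_i)\asymp h_i^2 .$$

*Proof.* We show that every cell has $\ell\asymp1/N$. We begin with two observations.

(i) Suppose that adjacent cells satisfy $hD^\nu\asymp h'D'^\nu$ for a fixed $\nu>-1$. Then $h\asymp h'$ and $D\asymp D'$. Indeed, if $h'\le h$, then $D'\le3D$ and $D\le3D'h/h'$. So $h/h'\lesssim(h/h')^{\max(0,-\nu)}$, which bounds $h/h'$.

(ii) Put $\theta_i=|r_i|\,|g(k_i)|^{-1/5}$. By (3.5), $\theta\asymp\ell^2$ at the *outer* end of a plain cell, meaning the end further from $\zeta$. If $h/D$ is small, expand (3.3) about the midpoint of the cell. Both $\log(e(b)/e(a))$ and $\frac15\log(g(b)/g(a))$ equal $hg'/(5g)+\mathcal O(h^2/D^2)$. Thus
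$$|\log\theta_{i+1}-\log\theta_i|\lesssim (h/D)^2. \tag{3.6}$$

*Step 1: away from $Z$.* Let $J$ be the middle third of a component of $[0,1]\setminus Z$. Over the cells meeting $J$ we have $\sum(h/D)^2\lesssim\max h_i\to0$. By (3.6), these cells have lengths comparable to a single number $h$. At most $N$ of them cover $J$, so $h\gtrsim1/N$. They contribute $\gtrsim h^4$ to $\|e\|^2$, so $h\lesssim1/N$.

*Step 2: approaching $Z$.* Start at a knot in $J$, where $\theta=\theta_*\asymp N^{-2}$, and move towards an end $\zeta$ of the component. Put $\mu=\mu_\zeta$. We claim that, for a large constant $R$, we have $\theta\in[\theta_*/2,2\theta_*]$ at both ends of each plain cell with $D\ge RN^{-\mu}$.

Suppose this is known up to the outer end of such a cell. That cell and the preceding ones have $\ell\asymp1/N$, and so $h/D=\ell D^{-1/\mu}\lesssim R^{-1/\mu}$. Summing over them,
$$\sum(h/D)^2\lesssim N^{-1}\int_{RN^{-\mu}/2}^\infty x^{-1-1/\mu}dx\lesssim R^{-1/\mu},$$
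with constants independent of $R$. For large $R$, (3.6) closes the induction. Fix such an $R$.

*Step 3: the remaining plain cells.* If any remain, the inner end $k_j$ of the last cell of Step 2 satisfies $d_j\asymp N^{-\mu}$ and $|r_j|\asymp d_j^{\gamma+2}$.

Consider the ratio of the outer to the inner residual on a remaining cell that does not touch $\zeta$. If $\gamma<0$, it is at most $1$ by (3.4), since $|g|$ decreases away from $\zeta$. If $\gamma\ge0$, then by (3.3) it is at most
$$\max|g|/\min|g|\le(d_{\rm outer}/d_{\rm inner})^\gamma\exp(Ch).$$
Let $k_i$ be the outer end of any remaining plain cell, and put $\gamma_+=\max(\gamma,0)$. Multiplying these ratios and using (3.5) gives
$$d_j^{\gamma+2}(d_i/d_j)^{\gamma_+}\lesssim|r_i|\asymp h^2d_i^\gamma\le d_i^{\gamma+2}.$$
Since $\gamma_+<\gamma+2$, this forces $d_i\asymp d_j$ and then $h\asymp d_j$. So $\ell\asymp1/N$.

*Step 4: inflection points.* An interior $\zeta\in Z$ is not a knot, since the two adjacent cells would give $e(\zeta)$ opposite signs. Let $a<\zeta<b$ be its cell, and assume by symmetry that $b-\zeta\ge\zeta-a$. By (3.3),
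$$e(b)=\tfrac{h^2g'(\zeta)}{60}\big[3(b-\zeta)-2(\zeta-a)+\mathcal O(h^2)\big],$$
$$e(a)=\tfrac{h^2g'(\zeta)}{60}\big[2(b-\zeta)-3(\zeta-a)+\mathcal O(h^2)\big].$$
Hence $|e(b)|\asymp h^2D$. By (3.5) and (i) with $\nu=1/2$, the cell is comparable to its plain right neighbour, so $\ell\asymp1/N$. The plain left neighbour shows that $e(a)$ has the sign of $-g'(\zeta)$. This gives $\zeta-a\gtrsim h$.

Now (i) with $\nu=2\gamma/5$ shows that all adjacent cells are comparable. The cell next to $k_i$ on the side of its nearest point of $Z$ has length $\lesssim d_i$, either because it is plain or by Step 4. So $D\asymp d_i$ on both cells at $k_i$. One of them is plain, and (3.5) gives the estimate for $r_i$. ∎

Summing $\ell\asymp1/N$ shows that the $n$th knot from $\zeta$, up to the middle of the component, satisfies
$$d\asymp(n/N)^{\mu_\zeta},\qquad h\asymp d/n. \tag{3.7}$$
Consequently
$$h_{\min}\asymp N^{-\mu^+},\qquad h_{\max}\asymp N^{-\mu^-},\qquad d_i/h_i\lesssim N,\qquad h_ir_i^2\asymp N^{-5}. \tag{3.8}$$

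## 4 Training the weights and knots together

### 4.1 Conditioning of the training

**Theorem 4.1.** *Let $u$ be admissible and $N\ge N_0(u,K)$. At every accurate critical point the Hessians are positive definite, and*
$$\lambda_{\min}(H_{\rm FKS})\asymp N^{-5},\qquad \lambda_{\max}(H_{\rm FKS})\asymp N^{\max(-\mu^-,\;2\mu^+-5)},$$
$$\lambda_{\min}(H_{\rm NN})\asymp N^{-\max(5,\;3\mu^+)},\qquad \lambda_{\max}(H_{\rm NN})\asymp N^{\max(1,\;3\mu_0-5,\;2\mu_1-5)}.$$
*In particular $\kappa(H_{\rm FKS})\gtrsim N^4$ and $\kappa(H_{\rm NN})\gtrsim N^6$, and these are the exact orders if $u''\in C^2[0,1]$ has no zeros. If the knots are frozen at these positions, the two condition numbers have orders $N^{\mu^+-\mu^-}$ and $N^{1+3\mu^+}$.*

To prove this, we write $H$ as a square plus a discrete Schrödinger form, show that this form is coercive, and read off the eigenvalues.

### 4.2 An exact formula for the Hessian

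At an interior knot $k_i$, put $h_+=h_i$ and $h_-=-h_{i-1}$. Define
$$A_\pm=\int t(1-t)^2g(k_i+h_\pm t)\,dt,\qquad B_\pm=\int t(1-t)^3g'(k_i+h_\pm t)\,dt,$$
$$\alpha_i^\pm=B_\pm/A_\pm,\qquad V_i=\alpha_i^--\alpha_i^+ .$$
By (3.3), $r_i=h_\pm^2A_\pm$. Apply (3.2) with $q=-(t(1-t)^3)'$ on the right cell, and with its reflection on the left cell. One more integration by parts gives
$$e'(k_i\pm)=\Big(\alpha_i^\pm-\frac6{h_\pm}\Big)r_i,\qquad\text{so}\qquad \frac{c_i}{r_i}=\frac6{h_{i-1}}+\frac6{h_i}+V_i. \tag{4.1}$$

A variation $\delta$ of the parameters has components $\dot w_i$ or $\dot c_i$, and $v_i=\dot k_i$. The first variation of $y$ is
$$\dot y=\dot c_{-1}+\sum_{i\ge0}\dot c_i(x-k_i)_+-\sum_{i\ge1} c_iv_i\mathbf 1_{x>k_i}.$$
Differentiating (3.1) at the critical point gives
$$H[\delta]=\|\dot y\|^2-\sum r_ic_iv_i^2. \tag{4.2}$$
Introduce the coordinates
$$z_i=r_iv_i,\qquad\eta_i=\dot w_i-u'(k_i)v_i,$$
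with $z_i=0$ and $\eta_i=\dot w_i$ for $i=0,N$. Let $z(x)$ be the piecewise linear interpolant of the $z_i$.

**Lemma 4.2.** *We have $H[\delta]=\|f\|^2+Q(z)$, where*
$$Q(z)=2\int_0^1z'^2+\sum V_iz_i^2$$
*and $f$ is affine on each cell, with $f(k_i\pm)=\eta_i+2z'(k_i\pm)+\alpha_i^\pm z_i$. The last term is absent for $i=0,N$.*

*Proof.* On $[k_i,k_{i+1}]$, let $\pi$ be affine with end values $-(4z_i+2z_{i+1})/h_i$ and $(2z_i+4z_{i+1})/h_i$. For every affine $F$,
$$\int_{k_i}^{k_{i+1}}\pi F=z_{i+1}F(k_{i+1})-z_iF(k_i).$$
As $\dot y$ jumps by $-c_iv_i$ at $k_i$, it follows that
$$\langle\pi,\dot y\rangle=\sum r_ic_iv_i^2,\qquad\|\pi\|^2=\sum\frac4{h_i}(z_i^2+z_iz_{i+1}+z_{i+1}^2).$$
Put $f=\dot y-\pi$. Then (4.2) becomes
$$H[\delta]=\|f\|^2+\sum(c_i/r_i)z_i^2-\|\pi\|^2,$$
and by (4.1) the last two terms equal $Q(z)$. The end values of $f$ follow from $\dot y(k_i\pm)=\eta_i+e'(k_i\pm)v_i$ and (4.1). ∎

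**Lemma 4.3.** *At all interior knots,*
$$|\alpha_i^\pm|\lesssim1/d_i,\qquad|V_i|\lesssim h_i/d_i^2,\qquad|h_i/h_{i-1}-1|\lesssim h_i/d_i. \tag{4.3}$$
*Put $\omega=|g|^{-1/5}$ and $W=\omega''/\omega$. Uniformly on compact subsets of $[0,1]\setminus Z$,*
$$V_i=(h_{i-1}+h_i)\big(W(k_i)+o(1)\big). \tag{4.4}$$
*In a fixed neighbourhood of each interior point of $Z$ we have $V_i\gtrsim h_i/d_i^2$.*

*Proof.* Lemma 3.2 gives $|A_\pm|\asymp|g(k_i)|$. We also have $|B_\pm|\lesssim|g(k_i)|/d_i$. On a plain cell this follows from (2.1), since $(1-t)d_i\lesssim d(k_i+h_\pm t)\lesssim d_i$. On the other cells $g'$ is bounded and $|g(k_i)|\asymp d_i$. This proves the first bound in (4.3).

The other two bounds are immediate unless $h_i/d_i$ is small. In that case, with $g$ and $g'$ evaluated at $k_i$,
$$A_\pm=\tfrac1{12}g\,\big(1+\mathcal O(h_i/d_i)\big),\qquad B_\pm=\tfrac1{20}g'+\mathcal O(h_i|g|/d_i^2).$$
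Both bounds follow, using $h_+^2A_+=h_-^2A_-$ for the last.

On compact sets, $A_\pm=g/12+h_\pm g'/30+o(h_i)$ and $B_\pm=g'/20+h_\pm g''/60+o(h_i)$. Since $W=\frac6{25}(g'/g)^2-\frac15g''/g$, we get $\alpha_i^\pm=\frac35g'/g-h_\pm W+o(h_i)$. This proves (4.4).

Near an interior $\zeta\in Z$, write
$$V_i=\frac{B_-(A_+-A_-)}{A_+A_-}+\frac{B_--B_+}{A_+}.$$
Here $B_--B_+=\mathcal O(h_i)$, and
$$B_-=\frac{g'(\zeta)}{20}+\mathcal O(d_i),\qquad A_+-A_-=(h_{i-1}+h_i)\Big(\frac{g'(\zeta)}{30}+\mathcal O(d_i)\Big).$$
Both $A_\pm$ have the sign of $r_i$ and size $\asymp d_i$. The first term of $V_i$ is therefore $\gtrsim h_i/d_i^2$, and the second is $\mathcal O(h_i/d_i)$. ∎

### 4.3 Coercivity

Put
$$|z|_*^2=\sum_{i=1}^{N-1}\frac{h_iz_i^2}{d_i^2},\qquad E(z)=\int_0^1z'^2+|z|_*^2 .$$

**Lemma 4.4.** *We have $Q(z)\asymp E(z)$, and*
$$H[\delta]\asymp\sum_{i=0}^Nh_i\eta_i^2+E(z). \tag{4.5}$$

*Proof.* By (4.3), $|Q-2\int z'^2|\lesssim|z|_*^2$. For the first claim it therefore suffices to prove $Q(z)\gtrsim|z|_*^2$. We use three standard tools: Hardy's inequalities [9], the ground state substitution, and IMS localisation [7].

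*Step 1: near $Z$.* We claim that, for a small fixed $\rho>0$, the bound holds whenever $z_i=0$ for $d_i\ge\rho$. The neighbourhoods of different points of $Z$ decouple. Lemma 4.3 settles the interior points, and by symmetry it remains to treat $\zeta=0$.

Put $\psi_i=k_ir_i$. On the cell $[k_i,k_{i+1}]$, (3.3) and (3.4) give
$$2\frac{\psi_{i+1}-\psi_i}{h_i}+\alpha_i^+\psi_i=h_i^2\int t(1-t)^2(2g+xg')\,dt\qquad(i\ge1),$$
$$2\frac{\psi_{i+1}-\psi_i}{h_i}+\alpha_{i+1}^-\psi_{i+1}=h_i^2\int t^2(1-t)(2g+xg')\,dt\qquad(i\ge0).$$
Near $0$, the function $g$ has one sign and $\beta=2+xg'/g$ is Lipschitz. So the first identity on the cell to the right of $k_i$, and the second on the cell to its left, both have right-hand side $r_i(\beta(k_i)+\mathcal O(h_i))$. Subtracting them,
$$\Delta_i:=2\frac{\psi_i-\psi_{i-1}}{h_{i-1}}-2\frac{\psi_{i+1}-\psi_i}{h_i}+V_i\psi_i=\mathcal O(h_i|r_i|).$$
Write $z_i=\psi_iF_i$ for $i\ge1$. As $\psi_0=0$, summation by parts gives
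$$Q(z)=\sum_{i\ge1}\frac{2\psi_i\psi_{i+1}}{h_i}(F_{i+1}-F_i)^2+\sum_{i\ge1}\Delta_i\psi_iF_i^2 .$$
For $k_i<\rho$, (3.7) and (3.8) give $\psi_i\psi_{i+1}/h_i\asymp N^{-5}i^2$ and $|\Delta_i\psi_i|\lesssim\rho N^{-5}$. Also $|z|_*^2\asymp N^{-5}\sum F_i^2$. For finitely supported $F$, the discrete Hardy inequality states that
$$\sum_{i\ge1} F_i^2\le4\sum_{i\ge1} i^2(F_{i+1}-F_i)^2.$$
This proves the claim for small $\rho$.

*Step 2: away from $Z$.* Fix $\rho'>0$, and let $z_i=0$ for $d_i\le\rho'$. We have $\sup z^2\le\int z'^2$, and $z^2$ varies by at most $2h^{1/2}\int z'^2$ on a cell of length $h$. So (4.4) gives, uniformly in $z$,
$$Q(z)=2\int(z'^2+Wz^2)+o(1)\int z'^2.$$
On a component of $[0,1]\setminus Z$, put $z=\omega F$ and $d\xi=\omega^{-2}dx$. The $\xi$-distance $\Xi$ to the ends of the component satisfies $\Xi\lesssim\omega^{-2}d(x)$. Hardy's inequality on an interval gives
$$\int(z'^2+Wz^2)\,dx=\int F_\xi^2\,d\xi\ge\frac14\int\frac{F^2}{\Xi^2}\,d\xi\gtrsim\int\frac{z^2}{d(x)^2}\,dx .$$
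As $|W|\lesssim d^{-2}$, the left side also controls $\int z'^2$. Moreover $\int z^2/d^2\gtrsim|z|_*^2$. Hence $Q(z)\gtrsim|z|_*^2$ with a constant independent of $\rho'$, once $N$ is large in terms of $\rho'$.

*Step 3: general $z$.* For $\varepsilon>0$, put
$$\vartheta_i=\tfrac\pi2\min\{1,\ \varepsilon\max(0,\log(\rho/d_i))\}.$$
Step 1 applies to the vector $z\sin\vartheta$. Step 2 applies to $z\cos\vartheta$, with $\rho'=\rho\exp(-1/\varepsilon)$. For consecutive interior knots, $|\vartheta_{i+1}-\vartheta_i|\lesssim\varepsilon h_i/d_i$. Therefore
$$Q(z\sin\vartheta)+Q(z\cos\vartheta)-Q(z)=\sum\frac{4z_iz_{i+1}}{h_i}\big(1-\cos(\vartheta_{i+1}-\vartheta_i)\big)=\mathcal O(\varepsilon^2)|z|_*^2 .$$
Choosing first $\varepsilon$ small and then $N$ large proves $Q\asymp E$.

Finally, $\|f\|^2\asymp\sum_{i,\pm} h_if(k_i\pm)^2$. By Lemma 4.2 and (4.3), $\sum_{i,\pm} h_i(f(k_i\pm)-\eta_i)^2\lesssim E(z)$. This gives (4.5). ∎

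We record three consequences. First, positivity of $Q$ on unit vectors, with (4.1) and (4.3), gives
$$\tau_i:=\frac{c_i}{r_i}\,\frac{h_{i-1}h_i}{h_{i-1}+h_i}>4,\qquad\tau_i=6+\mathcal O(h_i^2/d_i^2). \tag{4.6}$$
Hence $r_ic_i>0$ and $|c_i|\asymp|r_i|/h_i$. In particular $H[\delta]\le\|\dot y\|^2$.

Second, by (3.8),
$$H[\delta]\gtrsim|z|_*^2\asymp N^{-5}\sum v_i^2/d_i^2. \tag{4.7}$$

Third,
$$H[\delta]\gtrsim h_0\dot c_{-1}^2+\sum_{i\ge0}h_i^3\dot c_i^2+|z|_*^2. \tag{4.8}$$
To see this, note that for $i\ge1$, $\dot c_i$ is the jump in slope of $\dot y=f+\pi$ at $k_i$. On each cell, $h^3f'^2\lesssim\int f^2$. The slope of $\pi$ is $6(z_i+z_{i+1})/h_i^2$, so by (4.3) its jump is
$$\mathcal O(h_i^{-2})\big(|z_{i+1}-z_i|+|z_i-z_{i-1}|+h_i|z_i|/d_i\big).$$
The same estimates bound $\dot c_0$, the slope on the first cell, because $z_0=0$. Lastly $\dot c_{-1}=\eta_0$.

### 4.4 Proof of Theorem 4.1

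Positive definiteness follows from (4.5).

*A slow direction.* Fix a compact interval $J\subset(0,1)$ on which $u'$ and $u''$ have no zeros. Let $\chi$ be a smooth function supported in $J$ and equal to $1$ on a subinterval $J_1$. Define $\delta^*$ by $\eta=0$ and $z_i=N^{-2}\chi(k_i)$. There are $\asymp N$ knots in $J_1$, and $|v_i|\asymp1$ at each of them. So
$$H[\delta^*]\lesssim N^{-4},\qquad\sum v_i^2\asymp N. \tag{4.9}$$
Hence $\lambda_{\min}\lesssim N^{-5}$ in both representations.

*The FKS.* Since $|u'|\lesssim1/d$, (4.5) and (4.7) give
$$\sum\dot w_i^2+\sum v_i^2\lesssim\sum\eta_i^2+\sum v_i^2/d_i^2\lesssim(h_{\min}^{-1}+N^5)H[\delta].$$
As $\mu^+<5$, we obtain $\lambda_{\min}\asymp N^{-5}$. In the other direction,
$$H[\delta]\lesssim\sum h_i\dot w_i^2+\sum\big(h_iu'(k_i)^2+r_i^2/h_i\big)v_i^2, \tag{4.10}$$
and $r_i^2/h_i\asymp N^{-5}h_i^{-2}$. We bound $h_iu'(k_i)^2$ according to the nearest $\zeta\in Z$.

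- If $\gamma>-1$, then $u'$ is bounded, and the term is $\lesssim h_{\max}$.
- If $-5/4\le\gamma\le-1$, then $|u'|\lesssim|g|^{1/5}$, and the term is $\lesssim1/N$.
- If $\gamma<-5/4$, the term is $\lesssim N^{-1}d_i^{2+8\gamma/5}\lesssim N^{2\mu_\zeta-5}$, by (3.7).

Thus $\lambda_{\max}\lesssim h_{\max}+N^{-5}h_{\min}^{-2}$. Varying a single weight or a single knot in (4.5) gives the matching lower bound.

*The NN.* By (4.7) and (4.8), $\lambda_{\min}\gtrsim\min(N^{-5},h_{\min}^3)$. Taking $v=0$ and $\dot y=\phi_i$ at an interior knot of a shortest cell gives $\lambda_{\min}\lesssim h_{\min}^3$. Together with (4.9), this determines $\lambda_{\min}$.

We have $H[\delta]\le\|\dot y\|^2$ and $c_i^2\asymp N^{-5}h_i^{-3}$. The Cauchy–Schwarz inequality therefore gives
$$\lambda_{\max}\lesssim N+N^{-5}\sum(1-k_i)h_i^{-3}.$$
By (3.7), the sum is $\lesssim N^4\log N+N^{3\mu_0}+N^{2\mu_1}$. Three variations give the matching lower bounds.

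- Taking $\dot c_i=1$ at the knots in $J_1$ gives $\lambda_{\max}\gtrsim N$.
- Taking only $v_1=1$ gives $H=c_1^2(1-k_1)-r_1c_1\asymp c_1^2\asymp N^{3\mu_0-5}$.
- Taking only $v_{N-1}=1$ gives $H\gtrsim r_{N-1}^2/h_{N-1}\asymp N^{2\mu_1-5}$.

*Frozen knots.* Restricted to $v=0$, the same estimates give extreme eigenvalues of orders $h_{\min}$ and $h_{\max}$ for the FKS, and $h_{\min}^3$ and $N$ for the NN. ∎

## 5 Preconditioning the ReLU NN and the FKS

A preconditioner is a symmetric positive definite matrix $P$ that multiplies the gradient. The local rate of convergence is then governed by $\kappa(PH)$, the ratio of the extreme values of $H[\delta]/(\delta^TP^{-1}\delta)$.

### 5.1 Diagonal and sparse preconditioners

The map from FKS parameters to NN parameters has a banded Jacobian. So training the NN in spline coordinates, as in [1], corresponds locally to a sparse $P$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, the following hold.*

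*(a) The infimum of $\kappa(PH_{\rm FKS})$ over diagonal $P$ is $\gtrsim N^4$. It is $\asymp N^4$ if $\gamma_0,\gamma_1\le5$.*

*(b) The infimum of $\kappa(PH_{\rm NN})$ over diagonal $P$ has order $N^4$, $N^4\log N$ or $N^{3\mu_0}$, according as $\mu_0<4/3$, $\mu_0=4/3$ or $\mu_0>4/3$.*

*(c) Let $10\le s\le N$. In either representation, the infimum of $\kappa(PH)$ over $P$ with at most $s$ nonzero entries in each row is $\asymp(N/s)^2$.*

*Proof.* The lower bounds use changes of sign, in the spirit of [8]. If $P$ is diagonal and $\delta,\delta'$ differ only in the signs of their components, then
$$\kappa(PH)\ge H[\delta']/H[\delta]. \tag{5.1}$$

(a) Reverse all the $\dot w_i$ in $\delta^*$. The new variation has $\eta_i=-2u'(k_i)v_i$, so $H\gtrsim1$. Now (4.9) and (5.1) give the lower bound.

For the upper bound, let $P^{-1}$ be the diagonal form on the right of (4.10). If $\gamma_0,\gamma_1\le5$, then $d\,|u'|\lesssim|g|^{1/5}$, and so $h_iu'(k_i)^2\lesssim N^{-1}d_i^{-2}$. By (4.7) and (3.8),
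$$\sum h_iu'(k_i)^2v_i^2\lesssim N^4H[\delta],\qquad\sum z_i^2/h_i\lesssim N^2H[\delta].$$
Since $\dot w_i=\eta_i+u'(k_i)v_i$, we get $H\lesssim P^{-1}\lesssim N^4H$.

(b) By (3.7), the sum $S=\sum_{k_i\le1/2}h_i^{-3}$ has the stated order. Take $v=0$ and $\dot y=\sum h_i^{-2}\phi_i$, summed over $i\equiv1\pmod3$ with $k_i\le1/2$. Then $H\asymp S$. These hats use disjoint triples of neurons, so $\sum|\dot c_i|\asymp S$. Replacing each $\dot c_i$ by $|\dot c_i|$ makes $\dot y\gtrsim S$ on $[3/4,1]$, and so $H\gtrsim S^2$. By (5.1), $\kappa\gtrsim S$.

Conversely, let $P^{-1}$ be the right side of (4.8), so that $P^{-1}\lesssim H$. We have
$$\|\dot y\|\lesssim|\dot c_{-1}|+\sum(1-k_i)^{3/2}|\dot c_i|+\sum(1-k_i)^{1/2}|z_i|/h_i .$$
As $d_i\le1-k_i$, the Cauchy–Schwarz inequality gives $H\lesssim P^{-1}\sum_{i\ge0}(1-k_i)^3h_i^{-3}$. Each term with $k_i>1/2$ is $\lesssim N^3$, so this sum is $\lesssim S$.

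(c) *Lower bound.* Choose greedily a set $X$ of $\gtrsim N/s$ knots in $J_1$ for which the principal submatrix $P_{XX}$ is diagonal. Put $\kappa=\kappa(PH)$, and scale $P$ so that $H^{-1}\le P\le\kappa H^{-1}$. Restricting to $X$ and inverting gives
$$P_{XX}^{-1}\le H_X\le\kappa P_{XX}^{-1},\qquad H_X=\big((H^{-1})_{XX}\big)^{-1}.$$
The form $H_X$ is the minimum of $H[\delta]$ over variations with prescribed $(v_i)_{i\in X}$.

For the values $v_i$ of $\delta^*$, (4.9) gives $H_X\lesssim N^{-4}$. Now alternate their signs along $X$. Every extension $z$ then has total variation at least $2(|X|-1)N^{-2}$. Hence $H_X\gtrsim(|X|-1)^2N^{-4}$, by (4.5). As in (5.1), $\kappa\gtrsim(|X|-1)^2$. Since also $\kappa\ge1$, the bound follows.

*Upper bound.* We use the additive Schwarz construction [16]. Put $q=\lfloor s/10\rfloor$. Let $R_j$ be the restriction to the interior indices with $|i-jq|<q$, and put
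$$P_z=\sum_jR_j^T(R_jER_j^T)^{-1}R_j.$$
Then $z^TP_z^{-1}z$ is the minimum of $\sum E(z^j)$ over all splittings $z=\sum z^j$ with $z^j$ supported in block $j$. Each term of $E$ involves at most two blocks, so $E\le2P_z^{-1}$. The splitting $z_i^j=(1-|i-jq|/q)_+z_i$ gives
$$z^TP_z^{-1}z\lesssim E(z)+q^{-2}\sum z_i^2/h_i\lesssim(N/q)^2E(z).$$
By (4.5), the preconditioner $\operatorname{diag}(h_i^{-1})\oplus P_z$ has $\kappa\lesssim(N/s)^2$ in the coordinates $(\eta,z)$.

In either representation there are at most two parameters at each knot, counting $c_{-1}$ at $k_0$. Their variations depend only on $(\eta,z)$ at that knot and its two neighbours. Since $P_z$ has bandwidth $2q-2$, the transformed preconditioner has at most $2(4q+1)\le s$ entries in each row. ∎

### 5.2 An optimal preconditioner

The bound in (c) is avoided by *solving* a tridiagonal system. For interior knots, put
$$m_i=\frac{w_{i+1}-w_{i-1}}{k_{i+1}-k_{i-1}},\qquad\hat z_i=\frac{h_{i-1}h_i}{h_{i-1}+h_i}\,c_iv_i,$$
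and take $m_iv_i=\hat z_i=0$ for $i=0,N$. Let $\epsilon_i=1$ if $1\le i\le N-2$ and $c_ic_{i+1}>0$, and let $\epsilon_i=0$ otherwise. Define
$$M[\delta]=\sum_{i=0}^Nh_i(\dot w_i-m_iv_i)^2+\sum_{i=0}^{N-1}\frac{\hat z_i^2-2\epsilon_i\hat z_i\hat z_{i+1}+\hat z_{i+1}^2}{h_i}.$$
This form does not involve the target. It is positive definite whenever the knots are distinct and $c_1,\dots,c_{N-1}\ne0$. In either representation, applying $M^{-1}$ takes banded multiplications and one tridiagonal solve, at cost $\mathcal O(N)$.

**Theorem 5.2.** *Under the assumptions of Theorem 4.1, $M\asymp H$. Hence $\kappa(M^{-1}H)=\mathcal O(1)$.*

*Proof.* We have $\hat z_i=\tau_iz_i$. By (4.6), $\tau_i\asymp1$ and $|\tau_{i+1}-\tau_i|\lesssim h_i/d_i$. Therefore $E(\hat z)\asymp E(z)$.

Let $\hat E$ be the second sum in $M$. Since $c_i$ has the sign of $g(k_i)$, an interior cell has $\epsilon_i=0$ exactly when it contains a point of $Z$. On those cells $d_i\asymp d_{i+1}\asymp h_i$, so $\hat E\lesssim E(\hat z)$.

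Conversely, $\int\hat z'^2\le2\hat E$. Interpolate the values $\hat z_i$ linearly, with the extra value zero at each point of $Z$. This function has Dirichlet integral $\lesssim\hat E$, and Hardy's inequality gives $|\hat z|_*^2\lesssim\hat E$. Hence $\hat E\asymp E(z)$.

Finally, (4.1) gives
$$u'(k_i)-m_i=r_i\,\frac{h_{i-1}\alpha_i^-+h_i\alpha_i^+}{h_{i-1}+h_i}.$$
So $\dot w_i-m_iv_i=\eta_i+\mathcal O(|z_i|/d_i)$, and (4.5) completes the proof. ∎

It follows that gradient descent preconditioned by $M^{-1}$ converges locally, with a step size and an asymptotic rate independent of $N$. We do not estimate the size of the neighbourhood.

## 6 Examples

The five test functions of [1] are admissible. This is immediate except for $u_5=\exp(-500(x-3/4)^2)\sin(20\pi x)$. Put $\sigma(x)=-1000(x-3/4)+20\pi\mathrm i$. Then $u_5''$ is a positive function times
$$\operatorname{Im}\big[(\sigma-\sqrt{1000})(\sigma+\sqrt{1000})\exp(20\pi\mathrm ix)\big].$$
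The argument of each of the three factors has positive derivative, so all zeros of $u_5''$ are simple.

Theorem 4.1 gives the following orders at the best approximations, without scaling.

| target | FKS, frozen | NN, frozen | FKS, free | NN, free |
|---|---|---|---|---|
| $x(1-x)$ | $1$ | $N^4$ | $N^4$ | $N^6$ |
| $\sin\pi x$, $\tanh(100(x-\frac14))$, $u_5$ | $N^{2/7}$ | $N^4$ | $N^{30/7}$ | $N^6$ |
| $x^{2/3}$ | $N^{8/7}$ | $N^{52/7}$ | $N^{30/7}$ | $N^{55/7}$ |

Diagonal scaling removes the growth for the FKS with frozen knots. By Theorem 5.1(a), it cannot do so with free knots.

## 7 Generalisations: powers of the ReLU

Let $p\ge2$ and $m=p+1$. Let $y$ be a polynomial of degree at most $p$ plus $\sum_{i=1}^{N-1}c_i(x-k_i)_+^p$. The NN parameters are the polynomial coefficients, the $c_i$ and the knots. The FKS parameters are the knots and the coefficients of $y$ in the B-spline basis that sums to one. Accurate critical points are defined as before, now with $\|e\|^2\le KN^{-2m}$. Here we prove lower bounds only.

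**Theorem 7.1.** *Let $u\in C^{p+3}[0,1]$, with $u^{(p+1)}$ nowhere zero, and let $N$ be large. Accurate critical points exist for a suitable $K$. At every accurate critical point,*
$$\kappa(H_{\rm FKS})\gtrsim N^{2p+2},\qquad\kappa(H_{\rm NN})\gtrsim N^{2p+4},$$
*with constants depending on $u$, $K$ and $p$.*

*Proof.* We may assume $u^{(m)}>0$.

*Existence.* Minimise $L$ subject to $c_i\ge0$. Along a minimising sequence, the nonnegative measures $y^{(m)}$ are locally bounded in $(0,1)$. So a weak $L_2$ limit has the same form, with at most $N-1$ knots, and is a minimiser. Its residual is orthogonal to $y$ and to the polynomials of degree at most $p$.

If it had fewer than $N-1$ knots, then $\langle e,(x-t)_+^p\rangle\le0$ for all $t$. Taylor's formula would give $\|e\|^2=\langle e,u\rangle\le0$, which is false. So the minimiser is a critical point with distinct knots and all $c_i>0$.

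To bound its error, replace $u^{(m)}dx$ by its $m$-point Gauss rule on each of $\lfloor(N-1)/m\rfloor$ equal intervals. This gives a competitor with uniform error $\mathcal O(N^{-m})$.

*Bounds on the residual.* Take any accurate critical point. Then $e$ is orthogonal to the space $T$ of $C^{p-2}$ splines of degree $p$ on its knots. So $R(x)=\int_x^1(t-x)^pe(t)\,dt$ has $m$-fold zeros at $0$ and $1$, and double zeros at the interior knots.

By Rolle's theorem, $e^{(m-2)}$ has at least $2N$ distinct zeros. It is continuous, and strictly convex on each cell, so each cell contains exactly two. Hence $e^{(p)}$ vanishes somewhere in each cell, and $|y^{(p)}|\le\max|u^{(p)}|$. Since $\|y\|\lesssim1$, all cellwise derivatives of $e$ up to order $m+2$ are $\mathcal O(1)$. Also $e^{(m)}\gtrsim1$ on each cell, which gives
$$\sum h_i^{2m+1}\lesssim\|e\|^2\lesssim N^{-2m}. \tag{7.1}$$

*A splitting.* Let $F\in C^{p-2}[0,1]$ be $C^m$ on each cell, with $|F^{(m)}|\lesssim1$ there. We claim that
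$$F=F_T+f,\qquad F_T\in T,\quad f\in C^{p-1},\quad\|f\|\lesssim N^{-m},\quad|f^{(j)}|\lesssim1\ \ (j\le p). \tag{7.2}$$
In particular $\langle e,F\rangle=\mathcal O(N^{-2m})$.

To prove this, first subtract an element of $T$ that removes the jumps of $F^{(p-1)}$ and $F^{(p)}$. Next thin the knots greedily, so that each coarse cell has length at least $1/N$, and at most $2/N$ plus its longest original cell. The coarse lengths also satisfy $\sum h^{2m+1}\lesssim N^{-2m}$.

Now subtract the quasi-interpolant of [4] with simple knots on the coarse mesh. Its error on a cell is at most $C_m\hat h^m\|F^{(m)}\|_\infty$, where $\hat h$ is the total length of that cell and its $p$ neighbours on each side. The remainder $f$ therefore satisfies
$$\|f\|\lesssim N^{-m},\qquad\|f\|_\infty\lesssim N^{-2m^2/(2m+1)}\le N^{-p}.$$
Interpolation between $f$ and $f^{(m)}$, on subintervals of length $1/N$ of the coarse cells, bounds the intermediate derivatives. This proves (7.2).

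*A slow direction.* Let $\chi\in C_c^\infty(0,1)$ equal $1$ on $[1/3,2/3]$. By (7.2), $\chi e'=\dot y+f$ with $\dot y\in T$. Comparing jumps of the $(p-1)$th derivative shows that $\dot y$ comes from a variation $\delta$ with $v_i=\chi(k_i)$. Since $e\perp T$,
$$H[\delta]=\|\dot y\|^2-\langle e,Y\rangle,\qquad Y=p(p-1)\sum c_iv_i^2(x-k_i)_+^{p-2}.$$
The jumps of the $(p-2)$th derivative cancel in $Y+\chi^2e''$. So (7.2) applies to this function. It also applies to $(\chi f)'$, because $f^{(m)}$ and $f^{(m+1)}$ agree on each cell with the corresponding derivatives of $\chi e'$. Integrating by parts,
$$
\begin{aligned}
H[\delta]&=\|\chi e'-f\|^2+\langle e,\chi^2e''\rangle+\mathcal O(N^{-2m})\\
&=2\langle e,(\chi f)'\rangle+\|f\|^2+\tfrac12\int(\chi^2)''e^2+\mathcal O(N^{-2m})=\mathcal O(N^{-2m}).
\end{aligned}
$$
By (7.1) and Hölder's inequality, $[1/3,2/3]$ contains $\gtrsim N$ knots. Hence $\lambda_{\min}\le CN^{-2m-1}$ in both representations.

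Varying all B-spline coefficients equally gives $\lambda_{\max}(H_{\rm FKS})\gtrsim1/N$. Varying equally the $c_i$ with $k_i\in[1/3,2/3]$ gives $\lambda_{\max}(H_{\rm NN})\gtrsim N$. ∎

## 8 Conclusions

For admissible targets and large $N$, training the knots makes both representations ill-conditioned at the best approximation. Sliding many nodes together along the graph of the target barely changes the loss. Spline coordinates improve on the unscaled network but retain this slow motion. The preconditioner of Section 5.2 removes it at linear cost.

These results are local, and they concern the exact $L_2$ loss. We have not proved matching upper bounds for $p\ge2$, nor treated multiple interior zeros of $u''$ or deep networks.
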